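# Neural Collapse to Steiner Systems for Cross-entropy Learning with Bottleneck ReLU Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In the terminal phase of training, the last-layer features of a classifier collapse to their class-means, and these means take a rigid geometric form. For cross-entropy loss with unconstrained non-negative features, Dang, Tran, Nguyen and Ho (2024) determined this form for arbitrary class sizes when the feature dimension $d$ is at least the number of classes $K$. They left the bottleneck case $d<K$ open. We prove a lower bound on the training loss for a family of bottleneck instances with a prescribed weight decay, and we find all cases of equality. The bound is attained if and only if a Steiner system with given parameters exists. In that case, each majority class occupies one neuron, and the minority class-means are the scaled incidence vectors of a Steiner system. This gives all global minimizers for infinite families of balanced problems, ranging from $K=\Theta(d)$ to $K=\Theta(d^2)$. It also limits how far the known closed form can be extended. At $d=K-20$, the minimizers can be exactly the 80 Steiner triple systems on 15 points. At $d=K-135$, the optimal loss value decides whether $S(2,6,81)$ exists, which is an open problem in design theory.

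## 1 Introduction

What representation does cross-entropy (CE) training select among the many that fit the data? For balanced datasets, Papyan et al. (2020) observed a common pattern, called *Neural Collapse* ($\mathcal{NC}$):

- ($\mathcal{NC}1$) The features of each class coincide with their class-mean.
- ($\mathcal{NC}2$) The centered class-means are the vertices of a regular simplex.
- ($\mathcal{NC}3$) The classifier weights are proportional to the centered class-means.
- ($\mathcal{NC}4$) The network predicts the class with the nearest mean.

These properties are usually studied in the *unconstrained features model* (UFM), which treats the last-layer features as free variables. Dang et al. (2024) require the features to be non-negative, as they are after a ReLU, and solve the resulting problem for arbitrary class sizes. The optimal class-means are orthogonal, and their lengths and the classifier are given by explicit formulas. The theorem assumes $d\ge K$, which leaves a separate neuron for every class, and the authors name $d<K$ as the remaining case. We ask how far an exact description can be carried into that case.

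**Comparison to Jiang et al. (2024) and Alcala et al. (2026):** These are the closest works on CE with few dimensions. Both use signed, unit-norm features and weights, and both pass to the limit of zero temperature. The limiting minimizers are known for $d=2$ and for $K\le 2d$. At positive temperature, Alcala et al. compare these limiting configurations with one another. We minimize the loss itself, at positive weight decay, over all classifiers and all non-negative features. To our knowledge, no family of exact CE minimizers was previously known in which both $d$ and $K/d$ are unbounded.

Our contributions are as follows.

- We prove a lower bound on the loss whose cases of equality are exactly the Steiner systems $S(2,s,v)$. It covers every admissible pair with $s\ge3$ and $v>2s(s-1)+1$. Every nontrivial Steiner system has $v\ge s(s-1)+1$.
- We obtain all global minimizers for infinite families of balanced and imbalanced bottleneck problems. Their activation patterns persist when the weight decay and class proportions are perturbed.
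- We show that an exact formula for the optimal loss cannot be extended from $d\ge K$ to $d\ge K-135$ without settling an open existence problem for designs.

**Notation:** We write $\mathbf y_k\in\mathbb R^K$ for the $k$-th one-hot vector, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_T$ for the indicator vector of a set $T$. Vector norms are Euclidean, and $x^+=\max(x,0)$.

## 2 Related Works

**Neural Collapse with enough dimensions:** The UFM was introduced by Mixon et al. (2022) and Fang et al. (2021). Its balanced CE minimizers are described by Lu and Steinerberger (2022) and Zhu et al. (2021). Imbalanced data are treated by Thrampoulidis et al. (2022) and Hong and Ling (2024). With non-negative features, orthogonal class-means arise for the supervised contrastive loss (Kini et al., 2023) and for CE (Dang et al., 2024).

**Neural Collapse in low dimension:** Besides the works compared above, Lu and Steinerberger (2022) study the limit $K\to\infty$ with $d$ fixed. In a deep ReLU model with squared loss, Súkeník et al. (2024) assign classes to the edges of a complete graph, which is a Steiner system with block size two. They prove that this construction beats deep Neural Collapse, but not that it is optimal.

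**Bounds for codes and designs:** Our proof adapts three classical ideas. These are the rank bound of Welch (1974), polynomial lower bounds obtained by Hermite interpolation (Yudin, 1993; Cohn and Kumar, 2007), and the clique bound of Delsarte (1973). The energy method concerns sums over pairs of unit vectors. Here the norms are free, the classifier is independent of the features, and the loss is not a sum over pairs. Most of the proof deals with these differences.

## 3 Problem Setup

**UFM with non-negative features ($\mathrm{UFM}_+$):** Class $k$ has $n_k$ samples, and $N=\sum_k n_k$. Let $\mathcal L_{CE}(\mathbf z,\mathbf y_k)=\log\sum_l e^{z_l-z_k}$. For $\lambda_W,\lambda_H>0$, we minimize

$$
\mathcal L(\mathbf W,\mathbf H)=\frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\mathcal L_{CE}(\mathbf W\mathbf h_{k,i},\mathbf y_k)+\frac{\lambda_W}2\|\mathbf W\|_F^2+\frac{\lambda_H}2\|\mathbf H\|_F^2 \tag{1}
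$$

over $\mathbf W\in\mathbb R^{K\times d}$ and entrywise non-negative $\mathbf H=[\mathbf h_{k,i}]\in\mathbb R^{d\times N}$. The minimum is attained because $\mathcal L$ is continuous and coercive. The class-means are denoted by $\mathbf h_k$.

**Steiner systems:** An $S(2,s,v)$ is a family of $s$-element subsets (*blocks*) of a set of $v$ points, such that any two points lie in exactly one block. Each point then lies in $r$ blocks, and there are $b$ blocks in all, where

$$
r=\frac{v-1}{s-1},\qquad b=\frac{vr}{s}.
$$

The pair $(s,v)$ is *admissible* if $r$ and $b$ are integers. Admissibility does not guarantee existence. We put $\kappa=r-1$ and $\delta=v/b=s/r$.

**Bottleneck instances:** Fix an admissible pair with $s\ge3$. The dataset has a set $\mathcal B$ of $b$ minority classes with $n$ samples each. It also has a set $\mathcal A$ of $J\ge0$ majority classes, whose sizes may differ. We take

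$$
K=b+J,\qquad d=v+J .
$$

The case $J=0$ is a balanced dataset.

## 4 Main Result: Global Structure of $\mathrm{UFM}_+$ Cross-Entropy in the Bottleneck

We first define the constants in the solution. Fix $\delta_0\in(0,\frac12)$. For two unknowns $\tau$ and $q$, put

$$
\xi=e^\tau-1,\quad \omega=\tau e^\tau-\xi,\quad \beta=\xi-\omega,\quad p=1+\xi\delta,\quad D=bp+Jq,\quad \sigma=\frac{p-q}{D}.
$$

Let $(\tau,q)$ be any solution of

$$
\log q=\tau sr\sigma,\qquad \beta+2\omega\delta=\frac\tau2(p-Jq\sigma) \tag{2}
$$

with $1.2\le\tau\le 2/(1-2\delta_0)$ and $1\le q\le p$. Lemma A.1 shows that one exists under the hypotheses below. Define

$$
\eta=p+Jq\sigma,\quad \chi=\frac{r\eta}{D},\quad S_*=b-1+s\kappa\xi+Jq,\quad Z=e^{s\tau}+S_*,\quad \lambda=\frac{D\sqrt{1-\chi}}{Z}.
$$

Let $\boldsymbol\pi=(p\mathbf 1_{\mathcal B}+q\mathbf 1_{\mathcal A})/D$, which is a probability vector, and set

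$$
(\mathbf c_k,\chi_k)=\begin{cases}(\mathbf y_k-\boldsymbol\pi,\ \chi)&k\in\mathcal B,\\ (\mathbf y_k-\mathbf 1/K,\ 1/K)&k\in\mathcal A.\end{cases}
$$

Finally, for $k\in\mathcal A$ let

$$
\iota_k=\lambda\sqrt{\frac{(K-1)n}{Kn_k}},\qquad \phi_k(m)=\log\big(1+(K-1)e^{-m}\big)+\iota_km .
$$

The function $\phi_k$ has the unique minimizer $M_k=\log\big((K-1)(\iota_k^{-1}-1)\big)$.

**Theorem 4.1 (Geometry of bottleneck minimizers).** *There is a constant $C_0$, depending only on $\delta_0$, with the following property. Suppose that*

$$
v\le\delta_0b,\qquad K\ge C_0v,\qquad n_k\ge C_0K^2n\ \ (k\in\mathcal A),\qquad \lambda_W\lambda_H=\frac{n\lambda^2}{N^2}.
$$

*Then every feasible $(\mathbf W,\mathbf H)$ satisfies*

$$
\mathcal L(\mathbf W,\mathbf H)\ \ge\ \mathcal L_*:=\frac{nb}{N}\Big[\log(1+S_*e^{-s\tau})+\lambda s\tau\sqrt{1-\chi}\Big]+\sum_{k\in\mathcal A}\frac{n_k}{N}\phi_k(M_k).
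$$

*Equality holds if and only if all of the following hold.*

*(a) Within-class collapse: $\mathbf h_{k,i}=\mathbf h_k$ for all $k,i$.*

*(b) Majority class-means: for $k\in\mathcal A$, the vector $\mathbf h_k$ has one nonzero coordinate, all other class-means vanish at that coordinate, and*

$$
\|\mathbf h_k\|^2=\sqrt{\frac{K-1}{K}\frac{\lambda_W}{\lambda_Hn_k}}\;M_k .
$$

*(c) Minority class-means: there is a Steiner system $S(2,s,v)$ on the remaining $v$ coordinates, with blocks $(T_k)_{k\in\mathcal B}$, such that*

$$
\mathbf h_k=\alpha\mathbf 1_{T_k},\qquad\text{where }\ \alpha^2=\tau\sqrt{\frac{(1-\chi)\lambda_W}{n\lambda_H}},\quad\alpha>0.
$$

*(d) Classifier:*

$$
\mathbf W=\sqrt{\frac{\lambda_H}{\lambda_W}}\sum_{k=1}^K\sqrt{\frac{n_k}{1-\chi_k}}\;\mathbf c_k\mathbf h_k^\top .
$$

*In particular, $\min\mathcal L=\mathcal L_*$ if and only if an $S(2,s,v)$ exists.*

The proof is in Appendix A. We first add a multiple of a rank inequality to the loss. Non-negativity then lets us bound the result below by a sum of $K$ terms, one for each class, which can be minimized separately. For a minority class, the minimum forces its rescaled inner products with the other class-means to be $0$ or $1$. A non-negative factorization of this Gram matrix in $v$ dimensions must be a Steiner system.

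We note two implications.

**Majority classes do not see the bottleneck:** The norm in (b), and the terms of (d) with $k\in\mathcal A$, are exactly those found by Dang et al. (2024) for $d\ge K$.

**Minority features are exactly binary:** Problem (1) has no discrete constraint. Yet each minority class activates exactly $s$ neurons at a common level, and any two of the $v$ shared neurons are active together on exactly one class. Every minority sample is classified correctly, with margin $(s-1)\tau$.

**Corollary 4.2 (Balanced datasets).** *There is an absolute constant $C_0$ with the following property. Let the dataset be balanced, let $s\ge3$ and $K=\frac{d(d-1)}{s(s-1)}\ge C_0d$, and suppose that an $S(2,s,d)$ exists. Choose $\tau\in[1.2,4]$ and the weight decay so that*

$$
\frac{K}{K-d}=3+e^{-\tau}-\frac{4(1-e^{-\tau})}{\tau},\qquad
K\sqrt{n\lambda_W\lambda_H}=\frac{(K+\xi d)\sqrt{1-s/d}}{e^{s\tau}+K-1+s\kappa\xi}.
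$$

*Then the optimal class-mean matrices are exactly $\alpha$ times the incidence matrices of the systems $S(2,s,d)$. Every global minimizer satisfies $\mathcal{NC}1$, $\mathcal{NC}3$ and $\mathcal{NC}4$.*

*Proof.* Take $J=0$ and $\delta_0=1/4$. Then $\boldsymbol\pi=\mathbf 1/K$ and $\chi=s/d$, and the second equation in (2) rearranges to the stated equation for $\tau$. Part (d) becomes $\mathcal{NC}3$. Since the class-means have equal norms, $\mathcal{NC}4$ follows. ∎

Three classical families (Colbourn and Dinitz, 2007) show the range of this corollary.

| Design | Known to exist for | Number of classes |
|---|---|---|
| Triple systems | $s=3$, $d\equiv1,3\pmod 6$ | $K=\Theta(d^2)$ |
| Lines of affine 3-space | $s$ a prime power, $d=s^3$ | $K=\Theta(d^{4/3})$ |
| Denniston arcs | $s=2^i$, $d=2^{i+j}+2^i-2^j$, $2\le i<j$ | $K=\Theta(d)$ when $j-i$ is a large constant |

In the last two families $S_*e^{-s\tau}\to0$. The CE term at the optimum therefore tends to zero, as it does in the terminal phase of training.

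### 4.1 Stability of the Activation Pattern

Theorem 4.1 prescribes the weight decay, but the design structure survives small changes to it.

**Proposition 4.3 (Perturbed instances).** *Fix an instance of Theorem 4.1 for which an $S(2,s,v)$ exists. Consider any instance with the same $K$ and $d$ whose parameters $(n_1/N,\dots,n_K/N,\lambda_W,N\lambda_H)$ are sufficiently close. At every global minimizer, each class in $\mathcal A$ activates one neuron that no other class uses, and the supports of the remaining class-means form an $S(2,s,v)$.*

*Proof.* Minimizers satisfy $\mathcal{NC}1$ by strict convexity in $\mathbf H$. As a function of $\mathbf W$ and the class-means, the loss is continuous in the listed parameters and locally uniformly coercive. So the minimizers of nearby instances lie near the finite set described in Theorem 4.1. Optimality in $\mathbf h_k$ gives

$$
N\lambda_H\mathbf h_k=\mathbf m_k^+,\qquad \mathbf m_k:=\mathbf W^\top\big(\mathbf y_k-\operatorname{softmax}(\mathbf W\mathbf h_k)\big).
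$$

It suffices to show that, at an unperturbed minimizer, $(\mathbf m_k)_i<0$ whenever $(\mathbf h_k)_i=0$.

By (d), column $i$ of $\mathbf W$ is a positive multiple of $\sum_{j:\,i\in T_j}\mathbf y_j-r\boldsymbol\pi$ or of some $\mathbf y_j-\mathbf 1/K$. If $k\in\mathcal B$, then entry $k$ is a minimum of this nonconstant column, because $p\ge q$. This gives the claim. If $k\in\mathcal A$, then $\mathbf m_k$ is a positive multiple of $\mathbf W^\top\mathbf c_k$. This vector is row $k$ of $\mathbf W$, and its entry $i$ is negative. ∎

### 4.2 A Bounded Number of Missing Neurons Encodes Design Existence

**Corollary 4.4 (Limit of closed-form extensions).** *Let $(s,v)$ be admissible, with $s\ge3$ and $v>2s(s-1)+1$. For every sufficiently large $K$, there is an instance of (1) with $d=K-(b-v)$ whose optimal value equals $\mathcal L_*$ if an $S(2,s,v)$ exists, and is strictly larger otherwise. In the first case, its minimizers, up to permutations of neurons and minority classes, correspond bijectively to the isomorphism classes of these systems.*

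*Proof.* The hypothesis says that $v/b<1/2$. Apply Theorem 4.1 with $\delta_0=v/b$ and $J=K-b$. ∎

For $(s,v)=(3,15)$ we have $b=35$, and there are 80 isomorphism classes (Colbourn and Dinitz, 2007). So at $d=K-20$ there can be exactly 80 inequivalent minimizers, whereas the optimal geometry is unique for $d\ge K$.

For $(s,v)=(6,81)$ we have $b=216$, so $d=K-135$. The existence of $S(2,6,81)$ is listed as undecided by Banakh et al. (2025), and to our knowledge it remains so. Deciding whether the optimal loss of this instance equals $\mathcal L_*$ is equivalent to settling that problem. More generally, for any function $f(K)\to\infty$, the range $d\ge K-f(K)$ contains the existence problem for every pair in Corollary 4.4.

## 5 Concluding Remarks

We have found all global minimizers for a family of bottleneck instances of the ReLU features model. Orthogonality of the minority classes is replaced by the incidence structure of a Steiner system, and the optimal value detects whether that system exists.

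The result has limitations. The exact formulas hold at a prescribed value of $\lambda_W\lambda_H$, and majority classes, when present, must be very large. We have not computed $C_0$ or the size of the neighborhood in Proposition 4.3. The gaps $1\le K-d\le19$ and the designs with $v<b\le2v$ are not covered. Finally, we study global minimizers and make no claim that gradient methods find them.

# Appendix

## A Proof of Theorem 4.1

Throughout, $c,C,C_1,C_2$ are positive constants depending only on $\delta_0$. The symbol $o(1)$ denotes a quantity whose absolute value is bounded by a function of $(C_0,\delta_0)$ alone that tends to zero as $C_0\to\infty$. For example, $v/K=o(1)$. We fix $C_0$ large at the end, so the conclusions are exact. A quotient $0/0$ is read as $0$.

The definitions, together with $s\ge3$ and $r>2s$, give

$$
sr=v+\kappa\le\tfrac32v,\qquad s^2\le v,\qquad r^2\le\tfrac32b\le\tfrac32K,\qquad bs(s+\kappa)=(sr)^2+(v-1)\kappa^2. \tag{3}
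$$

We use (3) and the estimates of Lemma A.1 freely. All lemmas are proved in Section A.1.

**Step 1: We reduce to class-means and rescale.**

Replace each feature by its class-mean, and subtract the average row from every row of $\mathbf W$. Each operation strictly decreases $\mathcal L$ unless it changes nothing. So we may assume (a) and $\mathbf 1^\top\mathbf W=0$.

Put $\nu_k=n_k/n$ and $a_k=\sqrt{\nu_k(1-\chi)/(1-\chi_k)}$, so that $a_k=1$ on $\mathcal B$. Write $\mathbf h_k=\alpha\mathbf x_k/a_k$ and $\mathbf W=(\tau/\alpha)\mathbf U$. The choice of $\lambda_W\lambda_H$ gives

$$
\frac{NZ}{n}\mathcal L=Z\sum_k\nu_k\mathcal L_{CE}\Big(\frac{\tau\mathbf U\mathbf x_k}{a_k},\mathbf y_k\Big)+\frac{D\tau}2\Big(\|\mathbf U\|_F^2+\sum_k(1-\chi_k)\|\mathbf x_k\|^2\Big).
$$

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_K]\ge0$ and $\boldsymbol\Delta=\mathbf U-\sum_k\mathbf c_k\mathbf x_k^\top$. Then $\mathbf 1^\top\boldsymbol\Delta=0$, and (d) is equivalent to $\boldsymbol\Delta=0$.

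**Step 2: We bound the loss by a sum with one term for each class.**

To class $k$ attach the vectors $\mathbf g^k=\mathbf X^\top\mathbf x_k$ and $\boldsymbol\varepsilon^k=\boldsymbol\Delta\mathbf x_k$ in $\mathbb R^K$. Each such pair $(\mathbf g,\boldsymbol\varepsilon)$ satisfies $\mathbf g\ge0$ and $\mathbf 1^\top\boldsymbol\varepsilon=0$, and it has $\boldsymbol\varepsilon=0$ if $\mathbf g=0$. For any pair with these properties, define

$$
\rho_{\mathcal A}=\sum_{l\in\mathcal A}g_l,\quad \rho_{\mathcal B}=\sum_{l\in\mathcal B}g_l,\quad \rho=\rho_{\mathcal A}+\rho_{\mathcal B},\quad Q=\frac{D\|\boldsymbol\varepsilon\|^2}{\rho},\quad \mathbf z=\mathbf g+\boldsymbol\varepsilon+\sigma\rho_{\mathcal B}\mathbf 1_{\mathcal A}.
$$

For the pair of class $k$, the vector $\mathbf U\mathbf x_k=\sum_jg_j\mathbf c_j+\boldsymbol\varepsilon$ differs from $\mathbf z$ by a multiple of $\mathbf 1$. With $\theta=\tau\xi/(2\omega)$, also define

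$$
f_l=\begin{cases}g_l+\theta\varepsilon_l&l\in\mathcal B,\\ g_l/\sqrt{10\omega}&l\in\mathcal A,\end{cases}
\qquad
\mathbf t_k=\begin{cases}\kappa\mathbf y_k+\delta\mathbf 1_{\mathcal B}&k\in\mathcal B,\\ \kappa\mathbf y_k&k\in\mathcal A,\end{cases}
$$

and

$$
\begin{aligned}
\Psi_k(\mathbf g,\boldsymbol\varepsilon)={}&Z\nu_k\mathcal L_{CE}\Big(\frac{\tau\mathbf z}{a_k},\mathbf y_k\Big)+\frac{D\tau}2\Big[(1-\chi_k)g_k+\sum_jg_j\langle\mathbf c_j,\mathbf c_k\rangle+2\langle\mathbf c_k,\boldsymbol\varepsilon\rangle\Big]\\
&+\frac\tau2Q+\omega\frac{\langle\mathbf t_k,\mathbf f\rangle^2}{\|\mathbf f\|^2}.
\end{aligned}
$$

Expanding $\|\mathbf U\|_F^2$ and applying both parts of Lemma A.2 yields

$$
\frac{NZ}n\mathcal L\ \ge\ \sum_k\Psi_k(\mathbf g^k,\boldsymbol\varepsilon^k)-\omega\big[(sr)^2+(d-1)\kappa^2\big]. \tag{4}
$$

We will use the values of $\langle\mathbf c_j,\mathbf c_k\rangle-\langle\mathbf y_j,\mathbf y_k\rangle$. This difference is $-\eta/D$ if $j,k\in\mathcal B$, is $-1/K$ if $j,k\in\mathcal A$, and is $-q/D$ otherwise.

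**Step 3: We minimize the term of a majority class.**

Let $k\in\mathcal A$. We claim that $\Psi_k\ge\Psi_k^*:=Z\nu_k\phi_k(M_k)+\omega\kappa^2$, with equality exactly when

$$
\boldsymbol\varepsilon=0,\qquad \mathbf g=(a_kM_k/\tau)\,\mathbf y_k. \tag{5}
$$

Substitution shows that (5) gives equality. In general,

$$
\langle\mathbf c_k,\mathbf z\rangle=g_k+\varepsilon_k-\rho_{\mathcal A}/K-q\rho_{\mathcal B}/D .
$$

So the square bracket in $\Psi_k$ equals $2\langle\mathbf c_k,\mathbf z\rangle+(\rho_{\mathcal A}-g_k)/K+q\rho_{\mathcal B}/D$. Put

$$
m=\frac{\tau K\langle\mathbf c_k,\mathbf z\rangle}{a_k(K-1)},\qquad \rho'=\rho-g_k,\qquad \gamma=1-\frac{f_k^2}{\|\mathbf f\|^2}\in[0,1].
$$

As in Dang et al. (2024), Jensen's inequality bounds the CE term below by $\log(1+(K-1)e^{-m})$. Since $D\tau\langle\mathbf c_k,\mathbf z\rangle=Z\nu_k\iota_km$, we obtain

$$
\Psi_k-\Psi_k^*\ \ge\ Z\nu_k\big(\phi_k(m)-\phi_k(M_k)\big)+\frac\tau2(\rho'+Q)-\omega\kappa^2\gamma. \tag{6}
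$$

Suppose $\Psi_k\le\Psi_k^*$. Then $\rho'+Q\le CK\gamma\le CK$. Also $\phi_k'\le-1/4$ on $(-\infty,2]$, because $K$ is large and $\iota_k\le1/4$. If $m\le1$, the first term on the right of (6) would be at least $Z\nu_k/4>\omega\kappa^2$. Hence $m>1$, and

$$
g_k+\varepsilon_k\ge ca_k\ge c\sqrt{C_0}\,K .
$$

Since $\|\boldsymbol\varepsilon\|^2=\rho Q/D\le C(g_k+K)$, it follows that $g_k\ge c\sqrt{C_0}\,K$. Consequently $\rho\le2g_k$, and

$$
\gamma\le\frac{C(\rho'^2+\|\boldsymbol\varepsilon\|^2)}{g_k^2}\le\frac{C(\rho'+Q)}{g_k}.
$$

Thus $\rho'+Q\le CC_0^{-1/2}(\rho'+Q)$, which forces $\rho'=Q=\gamma=0$. Now (6) gives $m=M_k$, and this is (5).

**Step 4: We minimize the term of a minority class.**

Let $k\in\mathcal B$. We claim that

$$
\Psi_k\ge\Psi_k^*:=Z\log(1+S_*e^{-s\tau})+\tau sD(1-\chi)+\omega s(s+\kappa),
$$

with equality exactly when

$$
\boldsymbol\varepsilon=0,\qquad \mathbf g=s\mathbf y_k+\mathbf 1_I\quad\text{for some }I\subseteq\mathcal B\setminus\{k\}\text{ with }|I|=s\kappa. \tag{7}
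$$

Such pairs exist because $s\kappa<b$, and substitution shows that they give equality.

*(i) An identity for the excess.* Put $E=\sum_{l\in\mathcal B}\varepsilon_l=-\sum_{l\in\mathcal A}\varepsilon_l$. Then

$$
\Psi_k=Z\mathcal L_{CE}(\tau\mathbf z,\mathbf y_k)+\tau\Big[Dz_k-\frac\eta2(rg_k+\rho_{\mathcal B})-\frac q2\rho_{\mathcal A}-(p-q)E+\frac Q2\Big]+\omega\frac{\langle\mathbf t_k,\mathbf f\rangle^2}{\|\mathbf f\|^2}. \tag{8}
$$

Let $S=\sum_{l\ne k}e^{\tau z_l}$, $\Lambda=\log(S/S_*)$ and $\zeta=\tau(z_k-s)-\Lambda$. The first term of (8) is

$$
Z\log(1+S_*e^{-s\tau})-S_*\zeta+\Gamma(\zeta),\qquad\text{where }\ \Gamma(\zeta):=Z\log\frac{e^{s\tau}+S_*e^{-\zeta}}{Z}+S_*\zeta. \tag{9}
$$

Let $F=\sum_{l\ne k}f_l^2$, and set

$$
Y=\langle\mathbf t_k,\mathbf f\rangle-\|\mathbf f\|^2=\kappa f_k+\delta(\rho_{\mathcal B}+\theta E)-f_k^2-F,\qquad R=\frac{Y^2}{\|\mathbf f\|^2}. \tag{10}
$$

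The last term of (8) is then $\omega\big(2\langle\mathbf t_k,\mathbf f\rangle-\|\mathbf f\|^2+R\big)$. For $l\ne k$, define

$$
\varphi_l=\begin{cases}e^{\tau z_l}-1-\beta g_l-\tau\varepsilon_l-\omega f_l^2&l\in\mathcal B,\\[2pt] e^{\tau z_l}-q-\frac{\tau q}2g_l-\tau q\big(\varepsilon_l+\sigma(\rho_{\mathcal B}-sr)\big)-\omega f_l^2&l\in\mathcal A.\end{cases}
$$

Their sum is

$$
\Phi=S-(b-1+Jq)-\beta(\rho_{\mathcal B}-g_k)-\frac{\tau q}2\rho_{\mathcal A}+\tau\varepsilon_k+\tau(q-1)E-\tau Jq\sigma(\rho_{\mathcal B}-sr)-\omega F. \tag{11}
$$

We claim that

$$
\Psi_k-\Psi_k^*=\Phi+\frac\tau2Q+\omega R+\Gamma(\zeta)-\omega(f_k-s)^2-S_*(e^\Lambda-1-\Lambda). \tag{12}
$$

After substituting (8)–(11), the terms in $S,\Lambda,\Gamma,Q,R,F,f_k^2$ and $\rho_{\mathcal A}$ cancel. The left side minus the right side is then affine in $(\rho_{\mathcal B},E,\varepsilon_k,g_k)$, with coefficients

$$
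\begin{aligned}
\rho_{\mathcal B}:&\quad \beta+2\omega\delta+\tau Jq\sigma-\tau\eta/2,\\
E:&\quad 2\omega\theta\delta-\tau(p-1),\\
\varepsilon_k:&\quad \tau(D-S_*)+2\omega\theta(\kappa-s)-\tau,\\
g_k:&\quad \tau(D-S_*)+2\omega(\kappa-s)-\beta-\tau\eta r/2 .
\end{aligned}
$$

The first vanishes by (2). The second and third vanish because $2\omega\theta=\tau\xi$ and $D-S_*=1-\xi(\kappa-s)$. Using $2\omega-\tau\xi=\tau-\beta$, the fourth equals

$$
(\tau-\beta)(r-s)-\tau\eta r/2=r\big[\tau p-\beta-2\omega\delta-\tau\eta/2\big],
$$

which vanishes by (2). Both sides of (12) are zero at (7), so (12) holds.

Let $\psi(g)=g(g-1)^2/(1+g)$. By Lemma A.3, there is $C_1$ such that

$$
\mathcal E:=\Phi+C_1\|\boldsymbol\varepsilon\|^2\ \ge\ c\sum_{l\in\mathcal B\setminus\{k\}}\psi(g_l)+c\sum_{l\in\mathcal A}(g_l+g_l^2)\ \ge\ 0. \tag{13}
$$

From now on, assume $\Psi_k\le\Psi_k^*$. We must deduce (7).

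*(ii) Coarse bounds.* Drop the last term of (8), insert (9), and write $g_k=z_k-\varepsilon_k$. Note that

$$
\frac{\eta r}2|\varepsilon_k|+(p-q)|E|\le\Big(\frac r2+C\sqrt v\Big)\|\boldsymbol\varepsilon\|\le0.62\sqrt K\,\|\boldsymbol\varepsilon\|\le0.62\sqrt{\rho Q}.
$$

Since $0<S_*-D\le Cr$ and $\eta=1+2J\sigma+o(1)$, we get

$$
S_*\Lambda+\Gamma(\zeta)+\tau\Big[\frac Q2-0.51\rho-J\sigma\rho_{\mathcal B}-0.62\sqrt{\rho Q}\Big]\le Cr(s+z_k^+). \tag{14}
$$

On the other hand, $\sum_{l\ne k}z_l=\rho+J\sigma\rho_{\mathcal B}-z_k$. Jensen's inequality and $K\le S_*\le K+Cv$ give

$$
S_*\Lambda\ge\tau(\rho+J\sigma\rho_{\mathcal B})-C(v+z_k^+). \tag{15}
$$

Recall from Lemma A.4 that $\Gamma\ge0$. Inserting (15) into (14) shows that $\rho+Q+\Gamma(\zeta)\le Cr(s+z_k^+)$. Then (14) and (15) give the same bound for $K|\Lambda|$. As $z_k^+\le s+|\Lambda|+\zeta^+$, we have

$$
K|\Lambda|+\rho+Q+\Gamma(\zeta)\le C_2r(s+|\Lambda|+\zeta^+).
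$$

Since $r=o(K)$, Lemma A.4(b) applies with $m=2C_2r$ and gives

$$
K|\Lambda|+\rho+Q+r\zeta^+\le Cr(s+\log r)\le Cr\sqrt v .
$$

Using $\|\boldsymbol\varepsilon\|^2\le\rho Q/K$ and $g_k\le z_k^++\|\boldsymbol\varepsilon\|$, we conclude that

$$
\Lambda=o(1),\qquad \rho,\,Q=o(K),\qquad \zeta^+,\ \|\boldsymbol\varepsilon\|,\ g_k=o(\sqrt K).
$$

Now (11) gives $\mathcal E+\omega F=o(K)$. Therefore $\mathcal E$ and $\|\mathbf f\|^2$ are also $o(K)$.

*(iii) Absorbing the negative terms in (12).* Put

$$
\Omega=\mathcal E+Q+R,\qquad u=g_k-s,\qquad P=\rho_{\mathcal B}-g_k-s\kappa.
$$

Call a quantity *negligible* if it is $o(1)\sqrt{K\Omega}$, and write $\simeq$ for equality up to such a quantity. By (ii) and (13), the following are negligible:

$$
\mathcal E,\quad \rho_{\mathcal A},\quad \sqrt K\|\boldsymbol\varepsilon\|,\quad E,\quad \|\boldsymbol\varepsilon\|^2,\quad \Phi,\quad |Y|=\|\mathbf f\|\sqrt R .
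$$

For $g\ge0$ we have $|g^2-g|\le2\sqrt{g\psi(g)}+2\psi(g)$, as the cases $g\le3$ and $g\ge3$ show. With (13) and Cauchy–Schwarz, this gives

$$
|F-(\rho_{\mathcal B}-g_k)|\le C\big(\|\mathbf f\|\|\boldsymbol\varepsilon\|+\|\boldsymbol\varepsilon\|^2+\sqrt{\rho\mathcal E}+\mathcal E\big).
$$

Hence $F\simeq P+s\kappa$. Equations (10) and (11) become

$$
(1-\delta)P\simeq(\kappa+\delta-g_k-s)u,\qquad S-S_*\simeq\xi P+\tau Jq\sigma(P+u). \tag{16}
$$

We have $\delta r=s=o(\sqrt K)$, $\xi\le2.67+C\delta$ and $Jq\sigma\le C\delta$. So (16) implies

$$
|S-S_*|\le\big(2.67\,r+o(\sqrt K)\big)|u|+o(1)\sqrt{K\Omega}.
$$

Since $\Lambda=o(1)$ and $r^2\le\frac32K$, it follows that

$$
S_*(e^\Lambda-1-\Lambda)=(1+o(1))\frac{(S-S_*)^2}{2K}\le5.35\,u^2+o(1)(u^2+\Omega). \tag{17}
$$

The same estimates show that $\Lambda^2$ and $\|\boldsymbol\varepsilon\|^2$ are $o(1)(u^2+\Omega)$. In particular, $(f_k-s)^2=u^2+o(1)(u^2+\Omega)$.

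Let $u'=\max(\zeta/\tau,-s)$. Since $u\ge-s$, we have $|u'-u|\le|\varepsilon_k|+|\Lambda|$. Also $u'\le\sqrt K$ by (ii). Lemma A.4(a) and (c) give

$$
\Gamma(\zeta)\ge\Gamma(\tau u')\ge(\omega+6)u^2-o(1)(u^2+\Omega). \tag{18}
$$

Substituting (17) and (18) into (12), we obtain

$$
0\ \ge\ \Psi_k-\Psi_k^*\ \ge\ c\,\Omega+0.65\,u^2-o(1)(u^2+\Omega).
$$

For large $C_0$, this forces $\Omega=u=0$. Then $\boldsymbol\varepsilon=0$ and $g_k=s$. By (13), $g_l\in\{0,1\}$ on $\mathcal B\setminus\{k\}$ and $g_l=0$ on $\mathcal A$. By (16), $P=0$. This is (7).

**Step 5: We sum the bounds and determine the cases of equality.**

By the last identity in (3),

$$
\sum_k\Psi_k^*-\omega\big[(sr)^2+(d-1)\kappa^2\big]=\frac{NZ}n\mathcal L_* .
$$

Together with (4) and Steps 3 and 4, this proves $\mathcal L\ge\mathcal L_*$.

Suppose equality holds. Step 1 gives (a), and every class satisfies (5) or (7). Equality must also hold in Lemma A.2(a). All $\boldsymbol\varepsilon^k$ vanish, so $\boldsymbol\Delta=0$, which is (d).

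By (5), each majority vector $\mathbf x_k$ is nonzero and orthogonal to every other column of $\mathbf X$. Orthogonal non-negative vectors have disjoint supports, so the minority vectors use at most $d-J=v$ coordinates. By (7) and Lemma A.5, they use exactly $v$ coordinates and are the incidence vectors of an $S(2,s,v)$. This proves (c). Exactly one coordinate remains for each majority class, and (5) gives the norm in (b).

Conversely, (a)–(d) imply $\boldsymbol\Delta=0$, (5) and (7). Both parts of Lemma A.2 are then equalities, the second by (3). Hence $\mathcal L=\mathcal L_*$. ∎

### A.1 Supporting lemmas

**Lemma A.1.** *For large $C_0$, system (2) has a solution in the stated range. Every such solution satisfies*

$$
q=1+o(1),\qquad Jq\sigma\le\xi\delta,\qquad \eta=1+2J\sigma+o(1),\qquad \eta\le1+2\xi\delta,\qquad \xi\le2.67+C\delta,
$$

$$
S_*-D=\xi(\kappa-s)-1,\qquad K\le D<S_*\le K+Cv,\qquad \chi=o(1),\qquad 0<\lambda<1 .
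$$

*Proof.* Fix $\tau$ in the stated interval. As $q$ runs from $1$ to $p$, the function $\log q$ increases from zero, and $\tau sr\sigma$ decreases to zero. So the first equation has a unique solution $q$, which is continuous in $\tau$. It satisfies

$$
\log q\le Cv/K,\qquad Jq\sigma\le p-q\le\xi\delta,\qquad J(q-1)\le Jq\log q=\tau sr\,Jq\sigma\le Cv .
$$

Therefore

$$
p-Jq\sigma=\frac{bp^2+Jq^2}{D}=1+\frac{p\xi v+Jq(q-1)}D\in[1,\,1+o(1)].
$$

The second equation thus reads $\beta+2\omega\delta-\tau/2=o(1)$, where $\beta=(2-\tau)e^\tau-2$. The left side exceeds $0.05$ at $\tau=1.2$ and is below $-2$ at $\tau=2/(1-2\delta_0)$. The intermediate value theorem gives a solution.

At any solution, $\beta-\tau/2\ge-2\omega\delta$. The function $\beta-\tau/2$ is negative at $1.3$ and has derivative at most $-1/2$ for $\tau\ge1$. Hence $\tau\le1.3+C\delta$, and so $\xi\le2.67+C\delta$.

The remaining statements follow by substitution from $\eta=(p-Jq\sigma)+2Jq\sigma$, $D=K+\xi v+J(q-1)$, $v=s\kappa+s-\kappa$ and $\kappa-s\ge3$. ∎

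**Lemma A.2.** *Let $\rho^k$ and $\mathbf f^k$ be the quantities of Step 2 for the pair $(\mathbf g^k,\boldsymbol\varepsilon^k)$. Then*

$$
\text{(a)}\quad\sum_k\frac{\|\boldsymbol\varepsilon^k\|^2}{\rho^k}\le\|\boldsymbol\Delta\|_F^2,\qquad\qquad
\text{(b)}\quad\sum_k\frac{\langle\mathbf t_k,\mathbf f^k\rangle^2}{\|\mathbf f^k\|^2}\le(sr)^2+(d-1)\kappa^2 .
$$

*Proof.* (a) Discard the zero columns of $\mathbf X$. The matrix $\sum_k\mathbf x_k\mathbf x_k^\top/\rho^k$ has the same nonzero eigenvalues as $\mathbf X^\top\mathbf X\operatorname{diag}(1/\rho^k)$. The latter is column-stochastic because $\mathbf X\ge0$. So $\sum_k\mathbf x_k\mathbf x_k^\top/\rho^k\preceq\mathbf I$, which gives (a).

(b) Each $\mathbf f^k$ is the image of $\mathbf x_k\in\mathbb R^d$ under one fixed linear map. Let $\boldsymbol\Pi$ be the orthogonal projector onto its range, and let $\mathbf T=[\mathbf t_1,\dots,\mathbf t_K]=\kappa\mathbf I+\delta\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B}^\top$. The sum is at most $\sum_k\|\boldsymbol\Pi\mathbf t_k\|^2=\operatorname{tr}(\boldsymbol\Pi\mathbf T^2)$. This is at most the sum of the $d$ largest eigenvalues of $\mathbf T^2$. One eigenvalue of $\mathbf T$ is $\kappa+v=sr$, and all others equal $\kappa$. ∎

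**Lemma A.3.** *In Step 4, $\varphi_l\ge c\,\psi(g_l)-C\varepsilon_l^2$ for $l\in\mathcal B\setminus\{k\}$, and $\varphi_l\ge c(g_l+g_l^2)-C\varepsilon_l^2$ for $l\in\mathcal A$.*

*Proof.* We drop the index $l$ and use $e^x\ge m(1+x-\log m)$, valid for all $m>0$.

For $l\in\mathcal B$, take $m=1+\xi g$. The terms linear in $\varepsilon$ cancel because $2\omega\theta=\tau\xi$. So $\varphi\ge\psi_1(g)-\omega\theta^2\varepsilon^2$, where

$$
\psi_1(g)=(1+\xi g)\big(1+\tau g-\log(1+\xi g)\big)-1-\beta g-\omega g^2 .
$$

We have $\psi_1(0)=\psi_1(1)=\psi_1'(1)=0$ and $\psi_1'''(g)=\xi^3/(1+\xi g)^2>0$. The Hermite remainder formula gives

$$
\psi_1(g)=\tfrac16\psi_1'''(\tilde g)\,g(g-1)^2\qquad\text{for some }\tilde g\in[0,\max(1,g)].
$$

Also $\psi_1(g)/g^2\to\xi-\tau>0$ as $g\to\infty$, uniformly over the compact range of $\tau$. Hence $\psi_1\ge c\psi$.

For $l\in\mathcal A$, let $\varepsilon'=\varepsilon+\sigma(\rho_{\mathcal B}-sr)$. By (2), $\tau\varepsilon'\ge\tau\varepsilon-\log q$ and

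$$
\varphi=q\big[e^{\tau(g+\varepsilon')}-1-\tau\varepsilon'-\tau g/2\big]-g^2/10 .
$$

The bracket is non-negative, so dropping the factor $q\ge1$ can only decrease this expression. Taking $m=1+g$ and using $\log m\le g$, we get

$$
\varphi\ge(\tau/2-\log q)\,g+(\tau-1.1)\,g^2+\tau g\varepsilon .
$$

The claim follows from $\tau\ge1.2$ and $\log q=o(1)$. ∎

**Lemma A.4.** *The function $\Gamma$ in (9) has the following properties.*

*(a) It is non-negative, and it is decreasing on $(-\infty,0]$.*

*(b) $\Gamma(\zeta)\ge m\big(\zeta^+-\log(1+m)\big)$ for $0<m\le S_*/2$.*

*(c) $\Gamma(\tau u)\ge(\omega+6)u^2$ for $-s\le u\le\sqrt K$.*

*Proof.* We have $\Gamma(0)=0$ and

$$
\Gamma'(\zeta)=\frac{e^\zeta-1}{e^{-s\tau}+e^\zeta/S_*},
$$

which gives (a). Put $\gamma_0=e^{-s\tau}+1/S_*\le\frac12$. For $\zeta>0$,

$$
\frac1{\Gamma'(\zeta)}=\frac{\gamma_0}{e^\zeta-1}+\frac1{S_*}.
$$

Thus $\Gamma'(\zeta)\ge m$ for $\zeta\ge\log(1+m)$, which proves (b). The same formula gives

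$$
\Gamma(\zeta)\ge\frac{\zeta^2}{2(\gamma_0+\zeta/S_*)}\qquad(\zeta\ge0).
$$

For $\zeta\le0$ we have $|\Gamma'(\zeta)|\ge(1-e^{-|\zeta|})/\gamma_0$, so

$$
\Gamma(\zeta)\ge\frac{|\zeta|-1+e^{-|\zeta|}}{\gamma_0}\ge\frac{\zeta^2}{(2+|\zeta|)\gamma_0}.
$$

Since $s\ge3$, both denominators are at most $(2+3\tau)e^{-3\tau}+o(1)$ in the range of (c). Finally, $\omega=\int_0^\tau xe^x\,dx\le\tau^2e^\tau/2$, and therefore

$$
\frac{\tau^2e^{3\tau}}{2+3\tau}-\omega\ \ge\ \tau^2e^\tau\Big(\frac{e^{2\tau}}{2+3\tau}-\frac12\Big)>7 .
$$

The last inequality holds at $\tau=1.2$, and the middle expression increases for $\tau\ge1.2$. This proves (c). ∎

**Lemma A.5.** *Let $\mathbf X\in\mathbb R^{v\times b}$ be non-negative. Suppose that $\mathbf X^\top\mathbf X$ has diagonal entries $s$, off-diagonal entries in $\{0,1\}$, and row sums $sr$. Then $\mathbf X$ is the incidence matrix of an $S(2,s,v)$. In particular, it has no zero row.*

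*Proof.* The vector $\mathbf m=\mathbf X\mathbf 1/r\ge0$ satisfies $\|\mathbf m\|^2=v$ and $\mathbf X\mathbf X^\top\mathbf m=sr\,\mathbf m$. The other $v-1$ eigenvalues of $\mathbf X\mathbf X^\top$ have sum $bs-sr=(v-1)\kappa$. By (3), their squares have sum $bs(s+\kappa)-(sr)^2=(v-1)\kappa^2$. So they all equal $\kappa$, and

$$
\mathbf X\mathbf X^\top=\kappa\mathbf I+\mathbf m\mathbf m^\top,\qquad \mathbf X^\top\mathbf X\preceq\kappa\mathbf I+\delta\mathbf 1\mathbf 1^\top .
$$

In particular, no row is zero. Suppose row $i$ has $j$ nonzero entries. The corresponding columns have positive pairwise inner products, which must equal $1$. Testing the matrix inequality on the indicator of these columns gives

$$
j(s+j-1)\le\kappa j+\delta j^2 ,
$$

and hence $j\le r$. Cauchy–Schwarz applied to row $i$ now gives $r^2m_i^2\le r(\kappa+m_i^2)$, that is, $m_i\le1$.

Since $\|\mathbf m\|^2=v$, every $m_i$ equals $1$, and equality holds throughout. So each row consists of $r$ ones and otherwise zeros. Each column has $s$ ones, and $\mathbf X\mathbf X^\top=\kappa\mathbf I+\mathbf 1\mathbf 1^\top$ says that any two points lie in exactly one block. ∎
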